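# A Short Proof of the Upper Bound for Incremental Medians

Claude

*Autonomous unpublished manuscript*

## Abstract

An incremental medians sequence is a chain of facility sets $F_1\subseteq F_2\subseteq\dots\subseteq F_n$ with $|F_k|\le k$. It is *$R$-competitive* if, for every $k$, the set $F_k$ costs at most $R$ times as much as an optimal $k$-median. Chrobak and Hurand proved, by a probabilistic argument, that every metric instance has such a sequence with $R=2+4\sqrt2\approx 7.657$. We give a short deterministic proof of their theorem. It consists of an exchange inequality, verified one customer at a time, and a single induction. It also yields the slightly smaller ratio $250/33\approx 7.576$. Like theirs, this is an existence result: the construction uses optimal $k$-medians.

## 1 Introduction

An instance of the metric *$k$-median* problem consists of a finite set $\mathcal C$ of customers and a set $\mathcal F$ of $n$ facilities, all lying in a metric space. When a set $F\subseteq\mathcal F$ is opened, each customer pays its distance to the nearest member of $F$. The task is to open $k$ facilities so that the total payment is as small as possible.

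In the *incremental medians problem* of Mettu and Plaxton [6], all values of $k$ must be handled together. A solution is a sequence $F_1\subseteq\dots\subseteq F_n$ with $|F_k|\le k$. It is *$R$-competitive* if each $F_k$ is within a factor $R$ of the best set of $k$ facilities. Optimal sets for different $k$ need not be nested, so some loss is unavoidable even with unlimited computation.

Mettu and Plaxton obtained a ratio of about 30, together with a lower bound of 2. Chrobak, Kenyon, Noga and Young [2] and Lin, Nagarajan, Rajaraman and Williamson [5] independently reached ratio 8 by doubling. They take optimal solutions of geometrically increasing cost and project each one into the set built before it. Chrobak and Hurand [1] raised the lower bound to 2.01 and reduced the upper bound to $2+4\sqrt2$. We know of no smaller upper bound, and no other proof of this one, for general metrics. A smaller ratio is known for Euclidean instances [7].

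The upper bound in [1] has two parts. The first is a lemma that produces two nested sets at once. Its proof samples a random customer from each cluster, bounds distances in two cases, and takes expectations. The second part applies the lemma to alternate levels of a sequence with two growth parameters, and analyzes even and odd levels separately.

**Our results.** We prove that every metric instance has a $250/33$-competitive sequence (Theorem 4). Since $250/33<2+4\sqrt2$, this implies the main theorem of [1], Theorem 4 there. We do not revisit the lower bound or the equable instances treated in that paper.

Both parts of the argument become simpler. In place of the probabilistic lemma, we exhibit two explicit sets such that every customer is reasonably close to both and pays no more than before in one of them. The resulting inequality applies to any pair of nested facility sets, so we can use it on the last two sets of the chain under construction. One rule then handles every level: either extend the chain, or repair its last set and then extend it.

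The geometric levels and the projections come from [2, 5]. The choice between selecting a subset of a larger solution and swapping a smaller solution into it appears in the two-cardinality algorithm of [2], whose analysis is also probabilistic. The idea of making this choice inside a third set, and bounding the sum of two costs in order to beat ratio 8, is from [1]. What we add is the direct form and proof of the exchange inequality (Lemma 2) and the one-step induction (Lemma 3). No outside result is used.

## 2 Preliminaries

A *facility set* is a nonempty subset of $\mathcal F$. For a point $x$ and a facility set $F$, put
$$d(x,F)=\min_{f\in F}d(x,f),\qquad \mathit{cost}(F)=\sum_{x\in\mathcal C}d(x,F).$$
Let $F_k^*$ be a cheapest set of $k$ facilities, and let $\mathit{opt}_k=\mathit{cost}(F_k^*)$. Enlarging a set cannot increase its cost, so $\mathit{opt}_1\ge\dots\ge\mathit{opt}_n$.

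For facility sets $U$ and $B$, the *projection* $\Gamma_B(U)$ is obtained by replacing each $u\in U$ with a nearest member of $B$, with ties resolved by a fixed order. Thus $\Gamma_B(U)\subseteq B$ and $|\Gamma_B(U)|\le|U|$. The following inequality is standard; see [2, 3].

**Lemma 1.** *For all facility sets $U,B$ and every customer $x$,*
$$d(x,\Gamma_B(U))\le 2\,d(x,U)+d(x,B).$$
*Consequently, $\mathit{cost}(\Gamma_B(U))\le 2\,\mathit{cost}(U)+\mathit{cost}(B)$.*

*Proof.* Let $u$ be a member of $U$ nearest to $x$. The set $\Gamma_B(U)$ has a point at distance $d(u,B)$ from $u$, so
$$d(x,\Gamma_B(U))\le d(x,u)+d(u,B)\le 2\,d(x,u)+d(x,B).\qquad\square$$

## 3 A Simpler Upper Bound

We build the sequence from large sets to small ones. Section 3.1 describes the two options available at each step, and Section 3.2 shows that one of them is always affordable.

### 3.1 Exchanging Facilities Between Nested Sets

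Suppose that the last two sets built are $H\supseteq B$, and that the next set should imitate a smaller solution $U$. We can keep $B$ and continue with a subset $T$ of $B$. Alternatively, we can continue with $A=\Gamma_H(U)$, after swapping $A$ into $B$ in place of $T$. The next lemma shows that if $T$ is expensive, then the swap is cheap.

**Lemma 2.** *Let $B\subseteq H$ and $U$ be facility sets, and let $A=\Gamma_H(U)$. There are facility sets $T\subseteq B$ and $G$, with $A\subseteq G\subseteq H$, such that $|T|\le|U|$, $|G|\le\max\{|U|,|B|\}$, and*
$$\mathit{cost}(T)+\mathit{cost}(G)\le 2\,\mathit{cost}(U)+2\,\mathit{cost}(B). \tag{1}$$

*Proof.* Extend $\Gamma_B(U)$ arbitrarily to a set $T\subseteq B$ of size $\min\{|U|,|B|\}$, and put
$$G=A\cup(B\setminus T).$$
Then $A\subseteq G\subseteq H$ and $|G|\le|U|+|B|-|T|=\max\{|U|,|B|\}$.

Fix a customer $x$. We have $T\supseteq\Gamma_B(U)$, $G\supseteq\Gamma_H(U)$ and $d(x,H)\le d(x,B)$. So Lemma 1 gives
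$$\max\{d(x,T),\,d(x,G)\}\le 2\,d(x,U)+d(x,B).$$
Since $T\cup G\supseteq B$, we also have
$$\min\{d(x,T),\,d(x,G)\}\le d(x,B).$$
Adding these two inequalities and summing over $x$ proves (1). $\square$

### 3.2 Building the Incremental Sequence

**Construction of the chain.** Choose $s_0>0$ so that $11s_0$ exceeds $\mathit{opt}_n$ but is smaller than every $\mathit{opt}_k$ different from $\mathit{opt}_n$. This is possible also when $\mathit{opt}_n=0$. (The factor 11 only serves to make the later constants integers.) For $i\ge0$, define
$$s_i=(5/3)^i s_0,\qquad \kappa(i)=\min\{k\mid \mathit{opt}_k\le 11s_i\},\qquad U_i=F^*_{\kappa(i)}.$$
Then $\kappa(0)\ge\kappa(1)\ge\cdots$, and $\mathit{cost}(U_i)\le 11s_i$. By the choice of $s_0$, we have $\mathit{cost}(U_0)=\mathit{opt}_n$.

We allow level $j$ of the chain to cost $50s_j$. The last level is held to a tighter budget, which leaves room to repair it later.

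**Lemma 3.** *For every $i\ge1$ there are facility sets $U_0=G_0\supseteq G_1\supseteq\dots\supseteq G_i$ such that*

(i) *$|G_j|\le\kappa(j)$ and $\mathit{cost}(G_j)\le 50s_j$ for all $j\le i$, and*

(ii) *$\mathit{cost}(G_i)\le 40s_i$.*

*Proof.* We use induction on $i$. For $i=1$, take $G_1=\Gamma_{U_0}(U_1)$. By Lemma 1, its cost is at most $22s_1+11s_0\le 40s_1$.

Given a chain for some $i\ge1$, apply Lemma 2 with $H=G_{i-1}$, $B=G_i$ and $U=U_{i+1}$. The resulting sets satisfy $|A|,|T|\le\kappa(i+1)$ and $|G|\le\kappa(i)$. Since $50s_{i-1}=30s_i=18s_{i+1}$, Lemma 1 and inequality (1) give
$$\mathit{cost}(A)\le 22s_{i+1}+50s_{i-1}=40s_{i+1}, \tag{2}$$
$$\mathit{cost}(T)+\mathit{cost}(G)\le 22s_{i+1}+80s_i=40s_{i+1}+50s_i. \tag{3}$$

If $\mathit{cost}(T)\le 40s_{i+1}$, use the chain
$$G_0\supseteq\dots\supseteq G_{i-1}\supseteq G_i\supseteq T.$$
Otherwise $\mathit{cost}(G)\le 50s_i$ by (3), and we use the chain
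$$G_0\supseteq\dots\supseteq G_{i-1}\supseteq G\supseteq A,$$
whose last set is within budget by (2). Either way, (i) and (ii) hold for $i+1$. $\square$

**Theorem 4.** *Every metric instance has an $R$-competitive incremental medians sequence, where $R=250/33<2+4\sqrt2$.*

*Proof.* Choose $h\ge1$ with $\mathit{opt}_1\le 11s_h$, and take the chain $G_0\supseteq\dots\supseteq G_h$ from Lemma 3. For each $k$, let $j\le h$ be the least index with $\mathit{opt}_k\le 11s_j$, and put $F_k=G_j$. Then $|F_k|\le\kappa(j)\le k$. The index $j$ does not increase as $k$ grows, so $F_1\subseteq\dots\subseteq F_n$.

If $j=0$, then $\mathit{cost}(F_k)=\mathit{opt}_n\le\mathit{opt}_k$. If $j\ge1$, then $\mathit{opt}_k>11s_{j-1}$, and therefore
$$\mathit{cost}(F_k)\le 50s_j=\frac{250}{33}\cdot 11s_{j-1}<\frac{250}{33}\,\mathit{opt}_k.\qquad\square$$

## 4 Final Comments

To compare Lemma 2 with its counterpart in [1], take $B=\Gamma_H(V)$ for a facility set $V$. By Lemma 1, the right side of (1) is then at most $2\,\mathit{cost}(H)+4\,\mathit{cost}(V)+2\,\mathit{cost}(U)$, which is the bound obtained there by averaging. In [1], the set $T$ is chosen inside $V$ and projected into $H$ afterwards. Projecting first, and choosing $T$ inside the projection, is what makes the random choice unnecessary.

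The constants come from two linear conditions. Suppose the thresholds grow by a factor $\gamma$, and the two budgets are $\rho$ and $\beta$ times the threshold. Then (2) and (3) require $2+\rho/\gamma^2\le\beta$ and $2\gamma+2\beta\le\beta\gamma+\rho$. With equality in both, the ratio is $\rho\gamma=4\gamma^3/(\gamma^2+\gamma-2)$. Its minimum over $\gamma>1$ is about $7.574$, attained at $\gamma=\sqrt7-1$, so little is lost by taking $\gamma=5/3$.

The proof uses the sets $F_k^*$ only through their sizes and the monotonicity of their costs. They can therefore be replaced by $c$-approximate solutions, such as those of [4], after replacing each solution by the cheapest one found for the same or a smaller $k$. The resulting sequence is $(250c/33)$-competitive, compared with the ratio $8c$ in [2].

The best possible ratio for general metrics lies between $2.01$ and $250/33$, and determining it remains open.
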